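# Core Sets for Minimum-Volume Enclosing Ellipsoids with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many points of a finite set in $\mathbb{R}^d$ must be kept in order to determine, within a factor $1+\epsilon$, the least volume of an ellipsoid that contains all but $k$ of the points. For every fixed $k\ge1$, we show that the worst-case answer is $\Theta(d^2\min\{d/\sqrt\epsilon,\,d^2\}^k)$, uniformly in $d$ and in $\epsilon\in[0,1/2]$. Thus, a fixed positive tolerance lowers the size from $\Theta(d^{2k+2})$ to $\Theta(d^{k+2})$. If $k$ may grow with $d$, there is a sharp threshold at $e^{1/(2e)}=1.2019\ldots$. A subset of $O(kd^2)$ points always determines the volume within a factor $e^{(d+1)/(2e)}$, whereas a factor $\gamma^d$ with a fixed $\gamma<e^{1/(2e)}$ can require exponentially many points for $k=\lfloor d/e\rfloor$. The subsets that we construct retain their accuracy after the deletion of any $k$ input points.

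**Key Words.** Löwner ellipsoids, core sets, outliers, lower bounds, approximation algorithms.

## 1. Introduction

This paper concerns the ellipsoid of least volume that contains all but $k$ of the $n$ points of a set $\mathcal S\subseteq\mathbb R^d$. For $k=0$, this is the minimum-volume enclosing ellipsoid MVEE($\mathcal S$) (Refs. 1–2). For $k\ge1$, it is the minimum-volume ellipsoid estimator of robust statistics (Ref. 3), which also arises in the construction of confidence sets and in subspace recovery (Ref. 4).

Let $V(\mathcal S)$ be the volume of MVEE($\mathcal S$) divided by that of the unit ball. We put $V(\mathcal S)=0$ if the affine hull of $\mathcal S$ is not $\mathbb R^d$. The optimal value of the problem with $k$ outliers is

$$V_k(\mathcal S):=\min\{V(\mathcal S\setminus\mathcal F):\ \mathcal F\subseteq\mathcal S,\ |\mathcal F|\le k\}.$$

We call $\mathcal X\subseteq\mathcal S$ a *$k$-core set with factor $\gamma$* if

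$$V_k(\mathcal S)\le\gamma\,V_k(\mathcal X). \tag{1}$$

We call it *robust* if it satisfies the stronger condition

$$V(\mathcal S\setminus\mathcal F)\le\gamma\,V(\mathcal X\setminus\mathcal F),\quad\text{for all }\mathcal F\subseteq\mathcal S\text{ with }|\mathcal F|\le k. \tag{2}$$

For $k=0$ and $\gamma=1+\epsilon$, both conditions describe the $\epsilon$-core sets of Kumar and Yildirim (Ref. 1).

By modifying the algorithm of Khachiyan (Ref. 5), Kumar and Yildirim computed $\epsilon$-core sets of size $O(d^2/\epsilon)$. Their method was refined by Todd and Yildirim (Ref. 6). For the weaker factor $(1+\epsilon)^d$, local search gives size $O(d/\epsilon)$ (Refs. 7–8).

Two general techniques are available in the presence of outliers. The first repeatedly removes one of the points that determine the current optimum, as in the work of Matoušek (Ref. 9). For fixed $k$, it yields exact core sets of size $O(d^{2k+2})$. The second approximates the extent of $\mathcal S$ in every direction (Refs. 10–11). The kernels of Agarwal, Har-Peled, and Yu (Ref. 11) have size $O(k/\epsilon^{(d-1)/2})$ for fixed $d$, a bound that is exponential in the dimension. The high-dimensional algorithms of Refs. 12–13 for balls and of Ref. 4 for ellipsoids allow more than $k$ points to be discarded. The fault-tolerant core sets of Ref. 14 concern a different model, in which data are corrupted. We know of no earlier work on the optimal size in (1) or (2) as a function of $d$.

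Our question comes from a remark in Ref. 1: without outliers, $O(d^2)$ points suffice even for $\epsilon=0$. The tolerance in that paper therefore speeds up the computation, but it does not improve the bound on the size. *Does the tolerance reduce the size once outliers are allowed, and by how much?*

We show that, for every fixed $k\ge1$ and all $\epsilon\in[0,1/2]$, the worst-case size of a smallest $k$-core set with factor $1+\epsilon$ is

$$\Theta\big(d^2\min\{d/\sqrt\epsilon,\ d^2\}^k\big), \tag{3}$$

where the constants depend only on $k$. For example, one outlier requires $\Theta(d^4)$ points for an exact answer and $\Theta(d^3)$ points for a fixed $\epsilon\in(0,1/2]$. The upper bound comes with a $(1+\epsilon)$-approximation algorithm that discards at most $k$ points. For fixed $k$ and $\epsilon>0$, it takes $O(nd^{k+3}/\epsilon^{k/2+1})$ operations.

Since (3) is exponential in $k$, we also ask which factors are attainable with a size polynomial in $d$ and $k$. For $1\le k\le d$, we prove that $O(kd^2)$ points give the factor

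$$\min\big\{e^{(d+1)/(2e)},\ [15(d+1)/k]^{k/2}\big\}. \tag{4}$$

The first bound in (4) holds for $k>d$ as well. Conversely, for $1\le k\le d$ and $\delta\in(0,1]$, the factor

$$[d/((1+\delta)k)]^{k/2} \tag{5}$$

can require $\exp(\delta^2k^2/(3d))$ points. The choice $k=\lfloor d/e\rfloor$ shows that the base $e^{1/(2e)}$ in (4) is optimal.

All of our upper bounds hold for the stronger notion (2), and all of our lower bounds hold for the weaker notion (1).

Section 2 collects the facts that we need about the problem without outliers. Sections 3 and 4 prove the upper and lower bounds in (3). The bounds (4) and (5) are established in Section 5, and Section 6 lists open problems.

**1.1. Notation.** Throughout, $k\ge1$, $m:=d+1$, and $D:=m(m+1)/2$. Logarithms are natural, and $1/\sqrt0=\infty$. The unit vectors are $e_1,e_2,\dots$. We write $\|\cdot\|$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix, and $\preceq$ for the positive-semidefinite order. A symmetric matrix $Q$ is identified with the form $Q(x)=x^TQx$. Point sets may contain repeated points, which are counted and deleted separately. Remark 4.1 shows that this convention does not affect the results.

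## 2. Formulations

For $p\in\mathbb R^d$, let $q_p:=[p^T,1]^T\in\mathbb R^m$. For nonnegative weights $z$ on a finite set $\mathcal A$, put

$$\Pi(z):=\sum_{p\in\mathcal A}z_pq_pq_p^T,\qquad |z|:=\sum_{p\in\mathcal A}z_p.$$

If $|u|=1$, then $\operatorname{Cov}(u)$ denotes the covariance matrix of the distribution $u$. We say that a matrix $H$ *covers* $\mathcal A$ if $q_pq_p^T\preceq H$ for all $p\in\mathcal A$. For positive-definite $H$, this means that $q_p^TH^{-1}q_p\le1$. Finally, let

$$\Lambda(\mathcal A):=\log\big[m^md^{-d}V(\mathcal A)^2\big].$$

The next lemma restates known results.

**Lemma 2.1.** Let $\mathcal A\subseteq\mathbb R^d$ be finite and nonempty.

(i) $V(\mathcal A)^2=\max_{|u|=1}\det(d\operatorname{Cov}(u))$. In particular, $V$ depends continuously on the points.

(ii) If $V(\mathcal A)>0$, then

$$\Lambda(\mathcal A)=\max_{z\ge0}\{\log\det\Pi(z)-|z|+m\}=\min\{\log\det H:\ H\text{ covers }\mathcal A\}. \tag{6}$$

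There are optimal solutions with $|z|=m$ and $H=\Pi(z)$.

(iii) If $V(\mathcal A)>0$ and $\epsilon\in(0,1]$, then weights $z$ such that $\Pi(z)$ covers $\mathcal A$ and $|z|\le m+\epsilon/2$ can be computed in $O(|\mathcal A|d^3/\epsilon)$ operations.

(iv) Any weights $z$ can be replaced by weights on at most $D$ points of their support without changing $\Pi(z)$ or $|z|$.

**Proof.** Both sides of (i) vanish if $V(\mathcal A)=0$. Otherwise, (i) is Lemma 2.1 of Ref. 1, since $\det\Pi(u)=\det\operatorname{Cov}(u)$.

For $z=tu$ with $|u|=1$, the first objective in (6) is largest at $t=m$. This gives the first equality. If $H$ covers $\mathcal A$, then

$$\log\det\Pi(z)-\log\det H\le\operatorname{trace}(H^{-1}\Pi(z))-m\le|z|-m.$$

By the optimality conditions (13) of Ref. 1, $\Pi(mu)$ covers $\mathcal A$ for an optimal $u$. This proves (ii).

By Sections 4.2 and 4.4 of Ref. 1, a distribution $u$ with $\max_pq_p^T\Pi(u)^{-1}q_p\le(1+\mu)m$ is reached after $O(d\log d+d/\mu)$ iterations of $O(|\mathcal A|d)$ operations each. For (iii), take $\mu=\epsilon/(2m)$ and $z=(1+\mu)mu$.

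Part (iv) is the Carathéodory theorem for cones in the $D$-dimensional space of symmetric matrices. Note that $|z|$ is the last diagonal entry of $\Pi(z)$. □

We use two more elementary facts. If $Q$ is positive definite and $Q(p)\le1$ on $\mathcal A$, then $V(\mathcal A)^2\le1/\det Q$. Also, since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, every symmetric matrix $E$ with $\|E\|\le1/2$ satisfies

$$\log\det(I+E)\ge\operatorname{trace}E-\|E\|^2. \tag{7}$$

## 3. Branching Algorithm

We follow the removal scheme of Ref. 9, but we branch only on points of large weight. This suffices because deleting a small amount of weight has only a second-order effect on the volume.

**Lemma 3.1.** Let $\epsilon\in[0,1]$ and $V(\mathcal A)>0$. Let $z$ be weights with support $\mathcal Y\subseteq\mathcal A$ such that $\Pi(z)$ covers $\mathcal A$ and $|z|\le m+\epsilon/2$. If the points of a set $\mathcal G$ have total weight $\tau\le\sqrt{\epsilon/2}$, then

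$$\log\det\Pi(z)\le\Lambda(\mathcal Y\setminus\mathcal G)+2\log(1+\epsilon).$$

**Proof.** Let $z'$ be obtained from $z$ by setting the weights on $\mathcal G$ to zero. The matrix

$$R:=\Pi(z)^{-1/2}\,\Pi(z-z')\,\Pi(z)^{-1/2}$$

is positive semidefinite and has trace at most $\tau<1$. Hence, $\det(I-R)\ge1-\tau$. By (6),

$$\Lambda(\mathcal Y\setminus\mathcal G)\ge\log\det\Pi(z')-|z'|+m\ge\log\det\Pi(z)+\log(1-\tau)+\tau-\epsilon/2.$$

The claim follows from $(1-\tau)e^\tau\ge1-\tau^2\ge1/(1+\epsilon)$ and $\epsilon/2\le\log(1+\epsilon)$. □

**Algorithm 3.1.** Branching on heavy points.

Step 0. Input $\mathcal S$, $k$, and $\epsilon\in[0,1]$.

Step 1. Set $\mathcal X\leftarrow\emptyset$. Start a queue whose only member is the empty set.

Step 2. While the queue is nonempty, remove a set $\mathcal F$ from it. If $V(\mathcal S\setminus\mathcal F)>0$, execute Steps 3–5.

Step 3. Find weights $z$ on $\mathcal S\setminus\mathcal F$ such that $\Pi(z)$ covers $\mathcal S\setminus\mathcal F$ and $|z|\le m+\epsilon/2$. For $\epsilon=0$, take optimal weights.

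Step 4. Reduce the support of $z$ to at most $D$ points by Lemma 2.1(iv), and add these points to $\mathcal X$.

Step 5. If $|\mathcal F|<k$, put $\mathcal F\cup\{p\}$ in the queue for each $p$ with $z_p>\sqrt{\epsilon/2}\,/(k-|\mathcal F|)$.

**Theorem 3.1.** For $\epsilon\in[0,1]$, Algorithm 3.1 produces a robust $k$-core set $\mathcal X$ with factor $1+\epsilon$, and

$$|\mathcal X|\le D\min\big\{e\,k!\,(2m/\sqrt\epsilon)^k,\ 2D^k\big\}. \tag{8}$$

If $\epsilon>0$ and $V_k(\mathcal S)>0$, then an ellipsoid that omits at most $k$ points and has at most $1+\epsilon$ times the optimal volume can be found in $O(k!\,(2m/\sqrt\epsilon)^k\,nd^3/\epsilon)$ operations.

**Proof.** Let $|\mathcal G|\le k$ and $V(\mathcal S\setminus\mathcal G)>0$. Among the processed sets contained in $\mathcal G$, choose a maximal one, $\mathcal F$, and let $z$ be its weights. If $\mathcal F\ne\mathcal G$, maximality shows that each point of $\mathcal G\setminus\mathcal F$ has weight at most $\sqrt{\epsilon/2}/(k-|\mathcal F|)$. Thus, in every case, $\mathcal G$ has total weight at most $\sqrt{\epsilon/2}$. By (6) and Lemma 3.1,

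$$\Lambda(\mathcal S\setminus\mathcal G)\le\log\det\Pi(z)\le\Lambda(\mathcal X\setminus\mathcal G)+2\log(1+\epsilon). \tag{9}$$

This proves (2).

A processed set of size $j$ generates at most $D$ new sets. It also generates at most $(k-j)\,2m/\sqrt\epsilon$ new sets, since $\sqrt2\,|z|\le2m$. The number of processed sets is therefore at most $\sum_{j\le k}D^j\le2D^k$, and at most

$$\sum_{j=0}^k\frac{k!}{(k-j)!}\,(2m/\sqrt\epsilon)^j\le e\,k!\,(2m/\sqrt\epsilon)^k.$$

This gives (8).

For the last assertion, let $u=z/|z|$ and let $c$ be the mean of $u$. By (45) of Ref. 1, the set $\mathcal S\setminus\mathcal F$ lies in the ellipsoid

$$\{x:\ (x-c)^T\operatorname{Cov}(u)^{-1}(x-c)\le|z|-1\}.$$

Its squared normalized volume is

$$(|z|-1)^d\,|z|^{-m}\det\Pi(z)\le d^dm^{-m}\det\Pi(z).$$

Applying (9) to an optimal set $\mathcal G$ of outliers shows that the smallest of these ellipsoids has the required volume. Neither (9) nor the second bound on the number of processed sets needs the reduction in Step 4, so it may be skipped here. The operation count follows from Lemma 2.1(iii). □

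## 4. Lower Bounds

Our examples have two groups of coordinates. The first group contains the candidate outliers. For each choice of $k$ candidates, there is a family of further points that becomes important when precisely those candidates are deleted. The second group of coordinates forces a core set to keep $\Omega(d^2)$ points of such a family.

**4.1. Edge Vectors of a Complete Graph.** For $r\ge3$, let

$$\mathcal L_r:=\{x\in\mathbb R^r:\ x_1+\dots+x_r=0\}.$$

To each edge $f=\{i,j\}$ of the complete graph on $r$ vertices, we attach a unit vector and a quadratic form on $\mathcal L_r$:

$$x^f:=\pm(e_i-e_j)/\sqrt2,\qquad\Delta_f(x):=-2x_ix_j.$$

For odd $r$, we choose the signs along an Euler circuit, so that $\sum_fx^f=0$. We have $\Delta_f(x^f)=1$, and $\Delta_f(x^{f'})=0$ for $f'\ne f$. A comparison of entries gives, on $\mathcal L_r$,

$$(2/r)\sum_fx^f(x^f)^T=I,\qquad xx^T=\sum_f\Delta_f(x)\,x^f(x^f)^T. \tag{10}$$

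In particular, $\|x\|^2=\sum_f\Delta_f(x)$. For any set $\mathcal F$ of edges,

$$\operatorname{trace}\sum_{f\in\mathcal F}\Delta_f=2|\mathcal F|/r,\qquad\Big\|\sum_{f\in\mathcal F}\Delta_f\Big\|^2\le2|\mathcal F|. \tag{11}$$

The equality follows from (10). The inequality holds because the sum is the restriction to $\mathcal L_r$ of the form given by minus the adjacency matrix of $\mathcal F$.

**Lemma 4.1.** For each set $\mathcal F$ of $j\ge2$ edges, there is a vector $a\in\mathcal L_r$ with

$$\sum_{f\in\mathcal F}\Delta_f(a)=j,\qquad\max_f|\Delta_f(a)|\le2j/3,\qquad\sum_f|\Delta_f(a)|\le3j,\qquad\|a\|^2\le j.$$

**Proof.** Suppose first that two edges of $\mathcal F$ meet, say $\{1,2\}$ and $\{1,3\}$. Take a multiple of $2e_1-e_2-e_3$. The nonzero values of $\Delta_f(a)$ are $2\sigma,2\sigma,-\sigma$ for some $\sigma>0$. Their sum over $\mathcal F$ is $4\sigma$ or $3\sigma$, so we can make it equal to $j$ with $\sigma\le j/3$.

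Otherwise, $\mathcal F$ is a matching that contains, say, $\{1,2\}$ and $\{3,4\}$. Take a multiple of $e_1-e_2+e_3-e_4$. Four of the values equal $\sigma$, two equal $-\sigma$, and the others vanish. The sum over $\mathcal F$ is $2\sigma$, and we take $\sigma=j/2$. The three inequalities follow in both cases. □

**4.2. Small Tolerances.** In the first example, the candidate outliers are edge vectors of several complete graphs. The size $r$ of these graphs will be matched to $\epsilon$.

**Lemma 4.2.** Let $d\ge10^5k^3$, let $r$ be odd with $3\le r\le d/(4k)$, and let $0\le\epsilon\le1/(900k^3r^2)$. There is a set $\mathcal S\subseteq\mathbb R^d$ for which every $k$-core set with factor $1+\epsilon$ has at least

$$(d^2/16)\,[dr/(12k)]^k$$

points.

**Proof.** *Construction.* Put $b:=\lfloor d/(2r)\rfloor$ and $s:=d-b(r-1)+1$. Then $b\ge d/(4r)\ge k$ and $s-1\ge d/2$. Identify $\mathbb R^d$ with the orthogonal sum of $b$ copies of $\mathcal L_r$, called blocks, and one copy of $\mathcal L_s$. The index $f$ ranges over the edges of all the blocks. The index $g$ ranges over the edges belonging to $\mathcal L_s$, whose vectors we denote by $y^g$. Each form $\Delta_f$ or $\Delta_g$ acts on its own summand. Let

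$$\lambda:=\frac1{kr},\qquad t:=\frac{\lambda}{24k},\qquad\beta:=\frac{\lambda}{s-1}.$$

For each set $\mathcal F$ of $k$ block edges, define a vector $a_{\mathcal F}$ block by block. Its component is zero in a block with no edge of $\mathcal F$. It is $x^f$ in a block whose only edge in $\mathcal F$ is $f$. In every other block, it is the vector of Lemma 4.1. Consequently,

$$\sum_{f\in\mathcal F}\Delta_f(a_{\mathcal F})=k,\quad\max_f|\Delta_f(a_{\mathcal F})|\le k,\quad\sum_f|\Delta_f(a_{\mathcal F})|\le3k,\quad\|a_{\mathcal F}\|^2\le k. \tag{12}$$

Define $\rho_{\mathcal F}>0$ by

$$\rho_{\mathcal F}^2:=1-\beta(\|a_{\mathcal F}\|^2+tk)\in[1/2,1].$$

Let $\mathcal P_{\mathcal F,g}$ consist of the points $\sqrt\beta\,a\pm\rho_{\mathcal F}y^g$, where $a$ is obtained from $a_{\mathcal F}$ by changing the signs of any of its block components. The set $\mathcal S$ consists of:

- one copy of each point $x^f$;
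- $k+1$ copies of each point $x^f/\sqrt{1+t}$;
- $k+1$ copies of each point of each set $\mathcal P_{\mathcal F,g}$.

Write $\mathcal S_{\mathcal F}:=\mathcal S\setminus\{x^f:f\in\mathcal F\}$. Deleting at most $k$ points leaves a copy of every point of some $\mathcal S_{\mathcal F}$. Hence, $V_k(\mathcal S)=\min_{\mathcal F}V(\mathcal S_{\mathcal F})$.

We will use the form

$$Q_{\mathcal F}:=I+t\sum_{f\in\mathcal F}\Delta_f.$$

It equals 1 at $x^f$ for $f\notin\mathcal F$, at $x^f/\sqrt{1+t}$ for $f\in\mathcal F$, and on every set $\mathcal P_{\mathcal F,g}$.

*Lower bound on $V_k(\mathcal S)$.* Fix $\mathcal F$. Distribute a total weight $\mu:=(s-1)/\rho_{\mathcal F}^2$ over the sets $\mathcal P_{\mathcal F,g}$ by choosing $g$ and all the signs uniformly and independently. These weights have first moment zero. By (10), their second moment is

$$\Big[\mu\beta\sum_f\Delta_f(a_{\mathcal F})\,x^f(x^f)^T\Big]\oplus I_{\mathcal L_s}.$$

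Since $\mu\beta\le2\lambda$, the numbers $c_f:=2/r-\mu\beta\Delta_f(a_{\mathcal F})$ lie in $[0,4/r]$ by (12). Give weight $c_f$ to $x^f$ for $f\notin\mathcal F$, and weight $(1+t)c_f$ to $x^f/\sqrt{1+t}$ for $f\in\mathcal F$.

The resulting weights $z$ on $\mathcal S_{\mathcal F}$ satisfy $\sum_pz_ppp^T=I$ by (10). Since $Q_{\mathcal F}=1$ on their support,

$$|z|=\operatorname{trace}Q_{\mathcal F}=d+2tk/r.$$

Because $\sum_fx^f=0$, their first moment is

$$v=-\mu\beta\sum_f\Delta_f(a_{\mathcal F})\,x^f+(\sqrt{1+t}-1)\sum_{f\in\mathcal F}c_fx^f.$$

Thus, $\|v\|\le6k\lambda+tk\le7k\lambda$, and

$$\|v\|^2/|z|\le49k^2\lambda^2/d\le\lambda^2/(2000k).$$

The distribution $z/|z|$ has covariance $(I-vv^T/|z|)/|z|$. Lemma 2.1(i) gives

$$\log V(\mathcal S_{\mathcal F})^2\ge-d\log(|z|/d)+\log(1-\|v\|^2/|z|).$$

As $\mathcal F$ was arbitrary,

$$\log V_k(\mathcal S)^2\ge-2tk/r-\lambda^2/(1000k). \tag{13}$$

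*Upper bound for a subset that omits too many points.* Call $\mathcal F$ *spread* if its edges lie in $k$ different blocks. If $\mathcal F$ is spread and $\mathcal F'\ne\mathcal F$, then

$$\sum_{f\in\mathcal F}\Delta_f(a_{\mathcal F'})\le k-2/3. \tag{14}$$

Indeed, if $\mathcal F'$ is spread, the sum is $|\mathcal F\cap\mathcal F'|\le k-1$. Otherwise, a block that contains $j$ edges of $\mathcal F'$ contributes at most $j$, and some block has $j\ge2$ and contributes at most $2j/3$.

Put $\theta:=2\beta t/3$. By (14), $Q_{\mathcal F}\le1-\theta$ on every $\mathcal P_{\mathcal F',g}$ with $\mathcal F'\ne\mathcal F$.

Let $\mathcal X\subseteq\mathcal S$ and let $\mathcal F$ be spread. Let $\mathcal U$ be the set of edges $g$ for which $\mathcal X$ has no point in $\mathcal P_{\mathcal F,g}$. Suppose that $|\mathcal U|\ge s(s-1)/4$. The form

$$Q:=Q_{\mathcal F}+\theta\sum_{g\in\mathcal U}\Delta_g$$

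is at most 1 on $\mathcal X\cap\mathcal S_{\mathcal F}$. To see this, note that the added term is at most $\theta$ on the sets $\mathcal P_{\mathcal F',g}$ with $\mathcal F'\ne\mathcal F$. At all other points of $\mathcal X\cap\mathcal S_{\mathcal F}$, it vanishes and $Q_{\mathcal F}\le1$.

We have $\theta s\le1/100$ and $2kt^2\le1/100$, so $\|Q-I\|\le1/2$ by (11). Now (7) and (11) yield

$$\begin{aligned}\log\det Q&\ge2tk/r-2kt^2+(2\theta/s-2\theta^2)|\mathcal U|\\&\ge2tk/r-2kt^2+\theta(s-1)/4\\&=2tk/r+\lambda^2/(288k).\end{aligned}$$

Since $V_k(\mathcal X)^2\le1/\det Q$, it follows from (13) that

$$\log V_k(\mathcal S)^2-\log V_k(\mathcal X)^2>\lambda^2/(450k)\ge2\epsilon\ge2\log(1+\epsilon).$$

Thus, $\mathcal X$ is not a $k$-core set with factor $1+\epsilon$.

*Counting.* For every spread $\mathcal F$, a core set must meet more than $s(s-1)/4\ge d^2/16$ of the sets $\mathcal P_{\mathcal F,g}$. The sets $\mathcal P_{\mathcal F,g}$ with spread $\mathcal F$ are pairwise disjoint. The number of spread sets is

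$$\binom bk\binom r2^k\ge\Big(\frac{br^2}{3k}\Big)^k\ge\Big(\frac{dr}{12k}\Big)^k.\qquad\square$$

**4.3. Distant Outliers.** For larger tolerances, we place the candidate outliers far away. The candidates that are not deleted then act as a projection. Very long vectors play a similar role in the lower bounds for composable core sets in Ref. 15.

Let $k\le b\le d$. For a $k$-element set $\mathcal F\subseteq\{1,\dots,b\}$, let $\pi_{\mathcal F}:\mathbb R^d\to\mathbb R^{d-b+k}$ drop the coordinates in $\{1,\dots,b\}\setminus\mathcal F$. For a projected set, $V$ and $\Lambda$ are taken in dimension $d-b+k$.

**Lemma 4.3.** Let $\mathcal Y\subseteq\mathbb R^d$ be finite and let $\gamma>0$. Let $\mathcal S$ consist of $Le_1,\dots,Le_b$ and $k+1$ copies of $\mathcal Y$. If $L$ is large enough, then, for every $k$-core set $\mathcal X$ of $\mathcal S$ with factor $\gamma$, the set $\mathcal Z$ of points of $\mathcal Y$ that occur in $\mathcal X$ satisfies

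$$\min_{\mathcal F}V(\pi_{\mathcal F}\mathcal Y)\le\gamma\min_{\mathcal F}V(\pi_{\mathcal F}\mathcal Z). \tag{15}$$

**Proof.** For $\mathcal Z\subseteq\mathcal Y$, write

$$\mathcal Z_{\mathcal F}:=\mathcal Z\cup\{Le_i:\ i\le b,\ i\notin\mathcal F\}.$$

Then $V_k(\mathcal S)=\min_{\mathcal F}V(\mathcal Y_{\mathcal F})$ and $V_k(\mathcal X)\le\min_{\mathcal F}V(\mathcal Z_{\mathcal F})$.

Divide the $b-k$ dropped coordinates by $L$. As $L\to\infty$, the image of $\mathcal Z_{\mathcal F}$ tends to the union of $b-k$ unit vectors and a copy of $\pi_{\mathcal F}\mathcal Z$ in their orthogonal complement. In the lifting of this limit set, subtract the dropped coordinates from the last coordinate. This map has determinant 1 and makes $\Pi(z)$ block diagonal. Each of the $b-k$ unit vectors then contributes $\max_{\zeta>0}(\log\zeta-\zeta+1)=0$ to (6). Hence, the limit set and $\pi_{\mathcal F}\mathcal Z$ have the same value of $\Lambda$, and one is degenerate exactly when the other is. By continuity,

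$$L^{k-b}\,V(\mathcal Z_{\mathcal F})\to\kappa\,V(\pi_{\mathcal F}\mathcal Z),$$

where $\kappa>0$ depends only on $d,b,k$. If $\mathcal Z$ violates (15), then (1) fails for all large $L$. There are finitely many sets $\mathcal Z$, so one value of $L$ serves for all of them. □

**Lemma 4.4.** Let $d\ge10^5k^3$. There is a set $\mathcal S\subseteq\mathbb R^d$ for which every $k$-core set with factor $3/2$ has at least $(d^2/800)\,[d/(3k)]^k$ points.

**Proof.** Put $b:=\lfloor d/2\rfloor$, $s:=d-b+1$, and $\ell:=k+s-1$. Identify $\mathbb R^d$ with $\mathbb R^b\oplus\mathcal L_s$, and denote the edge vectors of $\mathcal L_s$ by $y^g$. Let $\mathcal Y$ consist of all points $(a,\pm y^g)$, where $a\in\{0,\pm1\}^b$ has exactly $k$ nonzero entries. Apply Lemma 4.3 with $\gamma=3/2$.

Each projection $\pi_{\mathcal F}\mathcal Y$ contains all points $(a,\pm y^g)$ with $a\in\{\pm1\}^k$. The uniform distribution on these points has covariance $I_k\oplus I_{\mathcal L_s}/(s-1)$. By Lemma 2.1(i),

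$$\min_{\mathcal F}\log V(\pi_{\mathcal F}\mathcal Y)^2\ge\ell\log\ell-(s-1)\log(s-1). \tag{16}$$

Let $\mathcal Z$ satisfy (15), and fix $\mathcal F$. Let $\mathcal T$ be the set of edges $g$ for which $\mathcal Z$ contains a point $(a,\pm y^g)$ such that $a$ has support $\mathcal F$. Suppose that $|\mathcal T|\le s(s-1)/200$. Define

$$\xi:=(1+1/k)/\ell,\qquad E:=\xi(k-1)I_{\mathcal L_s}+\xi\sum_{g\in\mathcal T}\Delta_g.$$

Every point $(a,\pm y^g)$ of $\pi_{\mathcal F}\mathcal Z$ satisfies $\xi\|a\|^2\le E(y^g)$. Hence, the form $Q:=\xi I_k\oplus(I-E)$ is at most 1 on $\pi_{\mathcal F}\mathcal Z$. By (11),

$$\operatorname{trace}E\le k-1/k+0.02,\qquad\|E\|\le2k/\sqrt\ell+0.2\le1/4.$$

By (7), the right-hand side of (16) exceeds $-\log\det Q$ by

$$\begin{aligned}&(s-1)\log\big(1+k/(s-1)\big)+k\log(1+1/k)+\log\det(I-E)\\&\qquad\ge(k-0.01)+\big(1-1/(2k)\big)-(k-1/k+0.02)-1/16\\&\qquad>0.9>2\log(3/2).\end{aligned}$$

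This contradicts (15). Therefore, $|\mathcal T|>s(s-1)/200\ge d^2/800$ for each of the $\binom bk\ge[d/(3k)]^k$ sets $\mathcal F$. Different pairs $(\mathcal F,g)$ account for different points of $\mathcal Z$. □

**4.4. Optimal Size.** The two examples together cover the whole range of tolerances.

**Theorem 4.1.** Let $k\ge1$, $d\ge10^5k^3$, and $\epsilon\in[0,1/2]$. There is a finite set $\mathcal S\subseteq\mathbb R^d$ for which every $k$-core set $\mathcal X$ with factor $1+\epsilon$ satisfies

$$|\mathcal X|\ge\frac{d^2}{800}\left(\frac{\min\{d/\sqrt\epsilon,\ d^2\}}{720\,k^{5/2}}\right)^k. \tag{17}$$

Consequently, for fixed $k$, the worst-case size of a smallest $k$-core set with factor $1+\epsilon$ is given by (3), uniformly in $d\ge1$ and $\epsilon\in[0,1/2]$. The same holds for robust core sets.

**Proof.** Suppose that $\epsilon\le1/(8100k^3)$. Then

$$r_0:=\min\{1/(30k^{3/2}\sqrt\epsilon),\ d/(4k)\}\ge3.$$

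Let $r$ be the largest odd integer not exceeding $r_0$. Since $r\ge r_0/2$,

$$dr\ge\min\{d/\sqrt\epsilon,\ d^2\}/(60k^{3/2}),$$

and Lemma 4.2 gives (17). If $\epsilon>1/(8100k^3)$, then $d\ge(d/\sqrt\epsilon)/(90k^{3/2})$, and Lemma 4.4 gives (17).

For $d<10^5k^3$, the expression in (3) is bounded in terms of $k$, so the lower bound in (3) is trivial. The upper bound is (8). □

**Remark 4.1.** A lower bound on the size of core sets amounts to finitely many strict inequalities $V_k(\mathcal S)>\gamma V_k(\mathcal X)$. By continuity, they survive a small perturbation of the points. All lower bounds in this paper therefore hold for distinct points in general position.

## 5. Core Sets of Polynomial Size

We now let $k$ grow with $d$. We use the peeling idea of Ref. 11, with layers taken from the weights in (6) rather than from directional approximations.

**5.1. Peeling.** The following scheme depends on a rule that selects a layer $\mathcal Y$ from a nonempty set $\mathcal B\subseteq\mathcal S$. Under both rules below, $\mathcal Y$ has at most $D$ points and has the same affine hull as $\mathcal B$.

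**Algorithm 5.1.** Peeling scheme.

Step 0. Input $\mathcal S$ and $k$. Set $\mathcal X\leftarrow\emptyset$.

Step 1. Execute Step 2 a total of $k+1$ times, stopping early if $\mathcal X=\mathcal S$.

Step 2. Set $\mathcal B\leftarrow\mathcal S\setminus\mathcal X$, select a layer $\mathcal Y\subseteq\mathcal B$, and set $\mathcal X\leftarrow\mathcal X\cup\mathcal Y$.

To verify (2) for a set $\mathcal F$, we may assume that $\mathcal X\ne\mathcal S$ and $V(\mathcal S\setminus\mathcal F)>0$. The $k+1$ layers are disjoint, so one of them misses $\mathcal F$. Let $\mathcal Y$ be that layer, let $\mathcal B$ be the set from which it was selected, and put $\mathcal A:=\mathcal S\setminus\mathcal B$. Then

$$(\mathcal A\setminus\mathcal F)\cup\mathcal Y\subseteq\mathcal X\setminus\mathcal F,\qquad\mathcal S\setminus\mathcal F\subseteq(\mathcal A\setminus\mathcal F)\cup\mathcal B. \tag{18}$$

In particular, $V(\mathcal X\setminus\mathcal F)>0$. Let $H$ be the matrix that attains the minimum in (6) for $\mathcal X\setminus\mathcal F$. It remains to find a matrix that covers $\mathcal S\setminus\mathcal F$ and whose determinant is not much larger than that of $H$. Ratios of determinants are unaffected by a linear change of coordinates in $\mathbb R^m$.

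We write $\mathcal W$ for the linear span of $\{q_p:p\in\mathcal B\}$, and $\det_{\mathcal W}$ for the determinant of a restriction to $\mathcal W$.

**Theorem 5.1.** For every $k\ge1$, every finite set $\mathcal S\subseteq\mathbb R^d$ has a robust $k$-core set with factor $e^{m/(2e)}$ and at most $(k+1)D$ points.

**Proof.** To select a layer, maximize $\log\det_{\mathcal W}\Pi(z)-|z|$ over weights on $\mathcal B$. As in Lemma 2.1(ii), the optimality conditions show that $\Pi(z)$ covers $\mathcal B$ and that $|z|=\dim\mathcal W\le m$. Reduce the support of $z$ by Lemma 2.1(iv), and take it as the layer.

For the layer in (18), choose coordinates in which $H=I$. Since $H$ covers $\mathcal Y$, the eigenvalues $\mu_1,\dots,\mu_m$ of $\Pi(z)$ satisfy $\sum_i\mu_i\le|z|\le m$. Let $\widetilde H$ have the eigenvectors of $\Pi(z)$ and the eigenvalues $\max\{1,\mu_i\}$. Then $\widetilde H\succeq H$ and $\widetilde H\succeq\Pi(z)$. By (18), $\widetilde H$ covers $\mathcal S\setminus\mathcal F$. Since $\log\max\{1,\mu\}\le\mu/e$ for $\mu\ge0$,

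$$\Lambda(\mathcal S\setminus\mathcal F)-\Lambda(\mathcal X\setminus\mathcal F)\le\log\det\widetilde H\le m/e.\qquad\square$$

**Remark 5.1.** The layers can be made smaller at a slight cost in the factor. Suppose that finitely many vectors span a space of dimension $\ell$, and let $r\ge\ell$. One can choose $r$ of them, with repetition, whose outer products have a sum $M$ such that $qq^T\preceq\ell M/(r-\ell+1)$ for all the given vectors $q$ (Ref. 7; see also Lemma 3.4 of Ref. 8).

For $\delta\in(0,1]$ and $r=\lceil(1+1/\delta)m\rceil$, this gives weights with $|z|\le(1+\delta)m$ such that $\Pi(z)$ covers $\mathcal B$. The preceding proof then yields $O(kd/\delta)$ points and the factor $e^{(1+\delta)m/(2e)}$. The order $kd$ is necessary for any finite factor, as is shown by $k+1$ copies of each vertex of a simplex.

**5.2. Modification for Fewer Outliers.** The factor in Theorem 5.1 does not improve when $k$ is small. To use the fact that a deletion has rank at most $k$, we select each layer with regard to the earlier ones.

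**Theorem 5.2.** For $1\le k\le d$, every finite set $\mathcal S\subseteq\mathbb R^d$ has a robust $k$-core set with factor $(15m/k)^{k/2}$ and at most $(k+1)D$ points.

**Proof.** We may assume that $V(\mathcal S)>0$. Put $\lambda:=k/(2m)$. To select a layer from $\mathcal B$, maximize

$$\log\det\Pi(z)+\lambda\log{\det}_{\mathcal W}\,\Pi(z_{\mathcal B})-|z|$$

over weights $z$ on all of $\mathcal S$, where $z_{\mathcal B}$ is the restriction of $z$ to $\mathcal B$. The maximum is attained, since the objective is upper semicontinuous, is finite for positive weights, and tends to $-\infty$ as $|z|\to\infty$. By Lemma 2.1(iv), we may assume that $z_{\mathcal B}$ has at most $D$ support points. These points form the layer.

With $^+$ denoting the pseudoinverse, the optimality conditions are

$$q_p^T\Pi(z)^{-1}q_p\le1,\qquad p\notin\mathcal B, \tag{19a}$$

$$q_p^T\Pi(z)^{-1}q_p+\lambda\,q_p^T\Pi(z_{\mathcal B})^+q_p\le1,\qquad p\in\mathcal B, \tag{19b}$$

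with equality wherever $z_p>0$. Their weighted sum gives $|z|=m+\lambda\dim\mathcal W\le(1+\lambda)m$.

Consider the layer in (18). Let $z'$ be obtained from $z$ by setting the weights on $\mathcal F$ to zero, and let $N:=\Pi(z')$. The weights $z'$ are supported on $\mathcal X\setminus\mathcal F$. Also, $N\succeq\Pi(z_{\mathcal B})$, because the layer misses $\mathcal F$. Since $\Pi(z)-N$ has rank at most $k$, we can choose coordinates in which

$$\Pi(z)=I,\qquad N=\begin{bmatrix}N_{11}&0\\0&I\end{bmatrix},\qquad N_{11}\in\mathbb R^{k\times k}.$$

Partition $H$, its inverse $Q:=H^{-1}$, and the lifted points $q=(q_1,q_2)$ in the same way. Since $H$ covers the support of $z'$,

$$\operatorname{trace}(Q_{11}N_{11})+\operatorname{trace}Q_{22}=\operatorname{trace}(QN)\le(1+\lambda)m. \tag{20}$$

Let $G:=H_{11}+N_{11}$. For a point of $\mathcal A\setminus\mathcal F$, we have $q_1q_1^T\preceq H_{11}\preceq G$, and $\|q\|\le1$ by (19a). For a point of $\mathcal B$, condition (19b) gives

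$$\lambda qq^T\preceq(1-\|q\|^2)\,\Pi(z_{\mathcal B})\preceq(1-\|q\|^2)N,$$

so that $\lambda q_1^TG^{-1}q_1\le1-\|q\|^2$. In both cases,

$$\lambda q_1^TG^{-1}q_1+\|q_2\|^2\le1+\lambda.$$

Therefore, $\widetilde H:=(1+\lambda)\operatorname{diag}(G/\lambda,I)$ covers $\mathcal S\setminus\mathcal F$.

The Schur complement formulas give $\det H=\det H_{11}/\det Q_{22}$ and $H_{11}^{-1}\preceq Q_{11}$. Using $\log x\le x-1$ and then (20), we obtain

$$\begin{aligned}\log\frac{\det\widetilde H}{\det H}&=m\log(1+\lambda)+k\log(1/\lambda)+\log\det(I+H_{11}^{-1}N_{11})+\log\det Q_{22}\\&\le\lambda m+k\log(1/\lambda)+\operatorname{trace}(Q_{11}N_{11})+\operatorname{trace}Q_{22}-(m-k)\\&\le2\lambda m+k+k\log(1/\lambda)\\&=k\log(2e^2m/k).\end{aligned}$$

The theorem follows from (6) and $2e^2<15$. □

**5.3. Threshold Result.** We finally show that, when $k$ is proportional to $d$, the factor (5) requires exponentially many points.

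**Theorem 5.3.** Let $1\le k\le d$ and $\delta\in(0,1]$. There is a finite set $\mathcal S\subseteq\mathbb R^d$ for which every $k$-core set with factor $[d/((1+\delta)k)]^{k/2}$ has at least $\exp(\delta^2k^2/(3d))$ points.

**Proof.** Apply Lemma 4.3 with $b=d$, taking for $\mathcal Y$ the vectors in $\{0,\pm1\}^d$ with exactly $k$ nonzero entries. Each projection $\pi_{\mathcal F}\mathcal Y$ contains $\{\pm1\}^k$. Thus, $V(\pi_{\mathcal F}\mathcal Y)\ge k^{k/2}$ by Lemma 2.1(i).

Choose $\mathcal F$ uniformly at random. For a fixed $p\in\mathcal Y$, the variable $\|\pi_{\mathcal F}p\|^2$ is hypergeometric with mean $k^2/d$. The Chernoff bound is valid for sampling without replacement (Theorem 4 of Ref. 16), so

$$\operatorname{Prob}\big\{\|\pi_{\mathcal F}p\|^2\ge(1+\delta)k^2/d\big\}\le\exp(-\delta^2k^2/(3d)).$$

Suppose that $|\mathcal Z|<\exp(\delta^2k^2/(3d))$. By the union bound, there is a set $\mathcal F$ such that $\pi_{\mathcal F}\mathcal Z$ lies in a ball of squared radius less than $(1+\delta)k^2/d$. Hence,

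$$V(\pi_{\mathcal F}\mathcal Z)<[(1+\delta)k^2/d]^{k/2},$$

and (15) fails. □

**Corollary 5.1.** Fix $\alpha\in(0,1)$ and $\gamma>1$. Let $k=\lfloor\alpha d\rfloor$, and let $d$ be sufficiently large.

(i) If $\gamma>\min\{e^{1/(2e)},(15/\alpha)^{\alpha/2}\}$, every finite set in $\mathbb R^d$ has a robust $k$-core set with factor $\gamma^d$ and $O(d^3)$ points.

(ii) If $\gamma<(1/\alpha)^{\alpha/2}$, there is a finite set in $\mathbb R^d$ all of whose $k$-core sets with factor $\gamma^d$ have $e^{\Omega(d)}$ points.

For $\alpha=1/e$, both thresholds equal $e^{1/(2e)}$.

**Proof.** Take $d$th roots of the factors in Theorems 5.1–5.3 and let $d\to\infty$. For (ii), fix $\delta>0$ so small that $\gamma<[(1+\delta)\alpha]^{-\alpha/2}$. □

**Remark 5.2.** The two parts of Corollary 5.1 also agree asymptotically for the factor $(1+\epsilon)^d$ used in Ref. 8. As $\epsilon\to0$, the smallest positive solutions $\alpha$ of $(15/\alpha)^{\alpha/2}=1+\epsilon$ and of $(1/\alpha)^{\alpha/2}=1+\epsilon$ are both $(2+o(1))\,\epsilon/\log(1/\epsilon)$. This is the ratio $k/d$ at which the required size first passes from polynomial to exponential.

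## 6. Conclusions and Future Work

We have determined the order of the worst-case core set size for the minimum-volume enclosing ellipsoid with a fixed number of outliers and a tolerance $\epsilon\in[0,1/2]$. Each outlier multiplies the size by a factor of order $\min\{d/\sqrt\epsilon,d^2\}$. Up to constants depending on $k$, preserving the optimal value alone is as costly as surviving every deletion of $k$ points. When the number of outliers is unrestricted, the threshold for core sets of polynomial size is the factor $e^{1/(2e)}$ per dimension.

Three questions remain open. First, the bounds (8) and (17) differ by a factor $(2k)^{O(k)}$, so the exact dependence on $k$ is not known. Second, for $k=\lfloor\alpha d\rfloor$ with $\alpha<1/e$, we do not know whether $(1/\alpha)^{\alpha/2}$ is the exact threshold in Corollary 5.1. Third, Theorem 5.3 gives a superpolynomial bound only when $k^2/d$ grows faster than $\log d$. For smaller growing values of $k$, core sets of polynomial size may achieve a much better factor than (4).

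## References

1. Kumar, P., and Yildirim, E. A., *Minimum-Volume Enclosing Ellipsoids and Core Sets*, Journal of Optimization Theory and Applications, Vol. 126, pp. 1–21, 2005.
2. John, F., *Extremum Problems with Inequalities as Subsidiary Conditions*, Studies and Essays Presented to R. Courant, Interscience, New York, NY, pp. 187–204, 1948.
3. Rousseeuw, P. J., *Multivariate Estimation with High Breakdown Point*, Mathematical Statistics and Applications, Reidel, Dordrecht, Netherlands, Vol. B, pp. 283–297, 1985.
4. Gao, C., Shan, L., Srinivas, V., and Vijayaraghavan, A., *Learning Confidence Ellipsoids and Applications to Robust Subspace Recovery*, arXiv:2512.16875, 2025.
5. Khachiyan, L. G., *Rounding of Polytopes in the Real Number Model of Computation*, Mathematics of Operations Research, Vol. 21, pp. 307–320, 1996.
6. Todd, M. J., and Yildirim, E. A., *On Khachiyan's Algorithm for the Computation of Minimum-Volume Enclosing Ellipsoids*, Discrete Applied Mathematics, Vol. 155, pp. 1731–1744, 2007.
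7. Madan, V., Singh, M., Tantipongpipat, U., and Xie, W., *Combinatorial Algorithms for Optimal Design*, Proceedings of the 32nd Conference on Learning Theory, 2019.
8. Bhaskara, A., Mahabadi, S., and Vakilian, A., *Tight Bounds for Volumetric Spanners and Applications*, arXiv:2310.00175, 2023.
9. Matoušek, J., *On Geometric Optimization with Few Violated Constraints*, Discrete and Computational Geometry, Vol. 14, pp. 365–384, 1995.
10. Har-Peled, S., and Wang, Y., *Shape Fitting with Outliers*, SIAM Journal on Computing, Vol. 33, pp. 269–285, 2004.
11. Agarwal, P. K., Har-Peled, S., and Yu, H., *Robust Shape Fitting via Peeling and Grating Coresets*, Discrete and Computational Geometry, Vol. 39, pp. 38–58, 2008.
12. Bădoiu, M., Har-Peled, S., and Indyk, P., *Approximate Clustering via Core-Sets*, Proceedings of the 34th Annual ACM Symposium on Theory of Computing, pp. 250–257, 2002.
13. Ding, H., *A Sub-Linear Time Framework for Geometric Optimization with Outliers in High Dimensions*, arXiv:2004.10090, 2020.
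14. Prabhu, M., Schwiegelshohn, C., and Shyam, S., *Fault Tolerant Coresets*, arXiv:2611.17574, 2026.
15. Indyk, P., Mahabadi, S., Oveis Gharan, S., and Rezaei, A., *Composable Core-Sets for Determinant Maximization Problems via Spectral Spanners*, Proceedings of the 31st ACM-SIAM Symposium on Discrete Algorithms, 2020.
16. Hoeffding, W., *Probability Inequalities for Sums of Bounded Random Variables*, Journal of the American Statistical Association, Vol. 58, pp. 13–30, 1963.
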